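\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumptions}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks
\begin{document}

\centerline{\large\bf Detecting direct targets in an unknown random regulatory network:}
\centerline{\large\bf FDR control and a sharp detection boundary}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a transcription factor is knocked down, its direct effects spread through the regulatory network and move many other genes. Guan, Chen and Wong model these indirect effects as independent Gaussian variables. We let an unobserved network, with feedback loops, generate them. We assume that genes draw their incoming edges independently from one unknown sign-symmetric law, with independent or negatively dependent edge sizes and mean square gain below one. We also assume at most one steady state, which is automatic for linear networks.

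Given upper bounds on the strength of one edge and on the proportion of targets, our procedure controls the false discovery rate (FDR) for \emph{direct targets} from a single experiment with unknown gene variances. The bound holds in finite samples, up to an explicit remainder that tends to zero unless some regulator is too dominant. When targets are polynomially sparse and indirect effects dominate measurement error, the procedure attains the minimax detection boundary with its sharp constant, over a stated range that excludes some critical exponents. The boundary is Gaussian in dense networks, Poisson in intermediate ones and a staircase in sparse ones.

We also find when the Gaussian null is valid. In a linear Erd\H{o}s--R\'enyi network of degree $d\to\infty$, with known noise level and a polynomially small proportion $\gamma$ of equally strong targets, the FDR of the Guan--Chen--Wong procedure tends to its nominal level if $\gamma d\gg\log^2(1/\gamma)$ and to one if $\gamma d\ll\log^2(1/\gamma)$. We give the limit throughout the critical window.
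\end{abstract}

\section{Introduction}

A knock-down experiment is meant to reveal the genes that a transcription factor (TF) regulates directly. By the time expression is measured, these genes have acted on their own targets, and much of the genome has moved. A test for zero effect therefore answers the wrong question. Practitioners add a cut-off on the fold change, usually with no rule for choosing it.

Guan, Chen and Wong \cite{GCW} proposed to treat indirect effects as independent $N(0,\tau^2)$ variables, and to estimate $\tau^2$ by an iterated empirical Bayes procedure (ITEB). Propagation through the network motivates their model but does not appear in it, and their FDR guarantee concerns the postulated Gaussian group. This leaves two questions:
\begin{enumerate}
\item If a network really generates the indirect effects, does the Gaussian null control the FDR for direct targets?
\item Can this FDR be controlled without knowing the network, and how strong must a direct effect be for us to find it?
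\end{enumerate}

We answer both for random networks with independent, sign-symmetric rows and at most one steady state. For the first question, Theorem \ref{thm:iteb} gives the limiting FDR of ITEB in a linear Erd\H{o}s--R\'enyi model. It equals the nominal level only when a typical gene is regulated by many more than $\log^2(1/\gamma)$ direct targets, where $\gamma$ is the proportion of targets.

For the second question, we describe the background by two numbers: its variance, and the largest effect that one edge can carry. Given bounds on edge strength and on $\gamma$, both have upper confidence limits computable from the data. They lead to a fold-change cut-off with finite-sample FDR control, up to an explicit remainder (Theorem \ref{thm:fdr}). For sparse targets and small measurement error, and in the range stated in Theorems \ref{thm:power} and \ref{thm:lower}, this cut-off cannot be lowered by any constant factor in the worst case. The lower bound uses a feed-forward network whose row law is known. In this sense, neither feedback nor ignorance of the law costs anything to first order.

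Our problem differs from the estimation of an empirical null \cite{Efron,RV}, where the null family is specified in advance. It also differs from finite-sample testing for zero effect with few replicates \cite{IR}. McCarthy and Smyth \cite{MS} test against a fold-change threshold supplied by the user, whereas we derive the threshold. Closest in aim is root cause analysis in linear networks. Li et al.\ \cite{Li} treat acyclic graphs. Schkoda and Janzing \cite{SJ} allow cycles and control the FDR for a shortlist that can also contain parents of the targets. Both use the covariance matrix of the unperturbed system, which a handful of replicates does not supply. We do not use that matrix, and in exchange our error rate is averaged over the random network.

Section \ref{sec:model} gives the model and the procedure, and section \ref{sec:prop} the main results. Section \ref{sec:ext} treats a known network law. Proofs are in the appendices.

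\section{Statistical model and testing procedure}\label{sec:model}
\subsection{Statistical model}

There are $N$ genes, and the knock-down has a fixed direct effect $b_i$ on gene $i$. Let $A_1=\{i:b_i\ne0\}$ be the direct targets and $A_0$ the other genes, and put $k=|A_1|$ and $\gamma=k/N$. The steady-state changes $\mu_i$ solve
\begin{equation}\label{eq:model}
\mu_i=b_i+\sum_{j=1}^N W_{ij}\varphi_j(\mu_j)+\xi_i,\qquad \xi_i\sim N(0,s^2).
\end{equation}
The intrinsic noise level $s>0$ may be arbitrarily small. The network is \emph{linear} if $\varphi_j(y)=y$ for all $j$. As in \cite{GCW}, we observe
\[
x_i=\mu_i+\sigma_iz_i,\qquad z_i\sim N(0,1),\qquad \hat\sigma_i^2\sim\sigma_i^2\chi^2_m/m,
\]
with $\sigma_i>0$ and $m\ge1$. The matrix $W$ and all the $\xi_i,z_i,\hat\sigma_i$ are independent.

\begin{assumptions}\label{ass:rows}
The rows of $W$ are independent. Each has the law of a vector $(a_1,\dots,a_N)$, except that the rows of a fixed, possibly empty, set of direct targets are zero. The signs of the $a_j$ are independent fair coins, independent of the magnitudes, and
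\begin{equation}\label{eq:NA}
E\prod_jg_j(|a_j|)\le\prod_jEg_j(|a_j|)\quad\text{for all nondecreasing }g_j\ge0 .
\end{equation}
For some $w,\rho\in(0,1)$ we have $|a_j|\le w$ and $\sum_jv_j\le\rho^2$, where $v_j=Ea_j^2$.
\end{assumptions}

Inequality \eqref{eq:NA} holds for independent entries. It also holds when a fixed list of weights is assigned to uniformly chosen regulators \cite{JP}. Unequal $v_j$ allow for hubs and for genes that regulate nothing. A zero row describes a target whose level is set by the intervention. The condition $\rho<1$ is the stability condition of May \cite{May}; it does not make \eqref{eq:model} a contraction.

\begin{assumptions}\label{ass:unique}
Each $\varphi_j$ is continuously differentiable with $|\varphi_j(y)|\le|y|$, and almost surely \eqref{eq:model} has at most one solution.
\end{assumptions}

Every linear network satisfies Assumption \ref{ass:unique}: if $I-W$ is singular, then almost surely there is no solution. Uniqueness also holds if $|\varphi_j'|\le1$ and $\sum_j|a_j|<1$. When no solution exists, the data may be defined arbitrarily.

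The network, its law, $\rho$, $s$, the $\varphi_j$ and the $\sigma_i$ are all unknown. For a nonrandom $y\in\mathbb R^N$, let $S(y)=\sum_ja_j\varphi_j(y_j)+\xi$ with an independent $\xi\sim N(0,s^2)$. This is the indirect effect on a freshly wired gene. Define
\[
\tilde G(t\mid y)=P(|S(y)|>t),\qquad \tau(y)^2=s^2+\sum_jv_j\varphi_j(y_j)^2,\qquad J(y)=w\|y\|_\infty .
\]

\subsection{Testing procedure}

For $q\in(0,1)$ and $\tau,J>0$, put
\begin{align*}
c_0(q;\tau,J)&=\inf_{\theta>0}\frac1\theta\Big\{\log\frac2q+\frac{\tau^2}{J^2}(\cosh\theta J-1)\Big\},\\
c(q;\tau,J)&=\min\Big\{c_0(q;\tau,J),\ \inf_{j=0,1,\dots}\Big[jJ+c_0\big(q/2;\tau,\tau(2/q)^{1/(2j+2)}\big)\Big]\Big\}.
\end{align*}
The first is the Chernoff quantile of a symmetric Poisson variable with variance $\tau^2$ and jumps $\pm J$, as in the inequalities of Prokhorov and Bennett \cite{Bennett}. The second also counts large jumps separately, following Fuk and Nagaev \cite{FN}. Both are nondecreasing in $\tau$ and $J$, and nonincreasing in $q$. Let $t_m(q)$ be the two-sided level $q$ critical value of Student's $t_m$, and $f_{N,m}(q)$ the upper $q$ quantile of $F_{N,m}$.

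\medskip\noindent\rule{\textwidth}{0.4pt}\\
\centerline{\bf Poisson background (PB) procedure}

\noindent Input: $\{(x_i,\hat\sigma_i)\}$, the edge bound $w$, a level $\alpha\in(0,1)$ and a bound $\gamma_0\in(0,1)$ on $\gamma$, by default $1/\log N$.

\noindent Output: a list of direct targets.

\noindent Initialization: let $\delta=\alpha/6$, let $\alpha'\in(0,1)$ solve $\alpha'(1+\log(1/\alpha'))=\alpha/2$, and set
\[
\Delta_1=\sqrt{2\log(N/\delta)/N},\qquad \Delta_2=\sqrt{f_{N,m}(\delta)}\,\max_i\hat\sigma_i .
\]
\begin{enumerate}
\item Set $\hat J=w\max_i\{|x_i|+t_m(\delta)\hat\sigma_i\}$.
\item With $C_t=(t+\hat J)/\sqrt{\gamma_0}$, let $\hat\tau$ be the supremum of the $t\ge0$ satisfying
\begin{equation}\label{eq:tauhat}
(1-\gamma_0)t\le\Big(\frac1N\sum_i\min(x_i^2,C_t^2)\Big)^{1/2}+\Delta_1C_t+\Delta_2 .
\end{equation}
\item For $r=1,\dots,N$, let $q_r=\alpha'r/(2N)$ and $\cR_r=\{i:|x_i|>c(q_r;\hat\tau,\hat J)+t_m(q_r)\hat\sigma_i\}$. Return $\cR_r$ for the largest $r$ with $|\cR_r|\ge r$. Return the empty set if there is no such $r$ or if $\hat\tau=\infty$.
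\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}\medskip

Step 2 is a winsorized scale estimate in the style of Huber \cite{Huber}. It is finite when $\Delta_1<(1-\gamma_0)\sqrt{\gamma_0}$, and can then be computed by iterating \eqref{eq:tauhat} as an equality from a large starting value. Step 3 is a Benjamini--Hochberg (BH) step \cite{BH}.

\section{Properties of PB and ITEB}\label{sec:prop}

Let $v_*=\max_jv_j$. Let $N_1$ be the number of genes $j$ with $v_j>0$ whose row is not set to zero. Define
\begin{equation}\label{eq:eps}
\epsilon=N_1\inf_{\ell>0,\ w\le\omega<1}\Big\{\rho^\ell+2\Big(\frac{e(\ell+1)v_*}{\omega(1-\rho)}\Big)^{1/\omega}\Big\}.
\end{equation}
If $\rho$ and $\omega\ge w$ are fixed and $v_*\le N^{-\omega-c}$ for some $c>0$, then $\epsilon$ tends to zero polynomially: take $\ell$ to be a large multiple of $\log N$. For example, $N=15000$, $\rho=0.7$, $v_j=\rho^2/N$ and $w\le0.1$ give $\epsilon<0.002$, using $\ell=45$ and $\omega=0.1$.

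\begin{theorem}[FDR control]\label{thm:fdr}
Under Assumptions \ref{ass:rows} and \ref{ass:unique}, for every $N$ and every $b$ with $\gamma\le\gamma_0$, the PB procedure satisfies $\mathrm{FDR}\le\alpha+\epsilon$ for the hypotheses $b_i=0$.
\end{theorem}

For the power analysis, let $N\to\infty$ with $\alpha$ and $m$ fixed and $\gamma_0=1/\log N$. Other parameters, including $w$, may depend on $N$.

\begin{assumptions}\label{ass:asym}
We have $\epsilon\to0$ and $\gamma=N^{-\beta+o(1)}$ for some $\beta\in(0,1)$. There are nonrandom $\tau\le B$ with
\[
\tau(\mu)\le(1+o_P(1))\tau,\qquad \|\mu\|_\infty\le(1+o_P(1))B,\qquad \max_i\sigma_i\le\tau\gamma^{1/m}/\log N .
\]
With $J=wB$ and $\lambda=\tau^2/J^2$, we have $\lambda/\gamma\to\infty$, and either
\[
\text{(i) }\lambda\ge N^{-o(1)},\qquad\text{or}\qquad\text{(ii) }\lambda=\gamma^{\zeta+o(1)}\text{ for some }\zeta\in(0,1].
\]
\end{assumptions}

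One can read $\lambda$ as the effective number of strongly perturbed regulators per gene. Let $L=\log(1/\gamma)$ and $h(y)=y\operatorname{arsinh}y-\sqrt{1+y^2}+1$ for $y\ge0$. The detection boundary is
\[
t^*=\begin{cases}J\lambda\,h^{-1}(L/\lambda)&\text{in case (i)},\\ J\lfloor1/\zeta\rfloor&\text{in case (ii)}.\end{cases}
\]

\begin{theorem}[Power analysis]\label{thm:power}
Under Assumptions \ref{ass:rows}, \ref{ass:unique} and \ref{ass:asym}, for every fixed $\eta>0$, PB rejects all but $o_P(k)$ of the targets with $|b_i|\ge(1+\eta)t^*$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k,\tau,B,w$ be sequences satisfying the numerical conditions of Assumption \ref{ass:asym}. In case (i), suppose that $\lambda=o(k)$ and $t^*=o(B)$. In case (ii), suppose that $t^*\le B$ and $1/\zeta\notin\{2,3,\dots\}$. Fix $\eta\in(0,1)$.

There is a family of linear models with one common row law, satisfying Assumptions \ref{ass:rows}, \ref{ass:unique} and \ref{ass:asym}, in which all $k$ targets have $|b_i|\ge(1-\eta)t^*$ and for which the following holds. Any procedure with $\mathrm{FDR}\le\alpha+o(1)$ uniformly over the family finds at most $(\alpha+o(1))k$ targets in expectation in some member.
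\end{theorem}

\begin{remark}
Power $\alpha$ is achieved by ignoring the data and rejecting everything with probability $\alpha$. Thus $t^*$ separates trivial from full power. It takes three forms:
\[
t^*\sim\tau\sqrt{2L}\quad(\lambda\gg L),\qquad t^*\sim\frac{JL}{\log(L/\lambda)}\quad(N^{-o(1)}\le\lambda\ll L),\qquad t^*=J\lfloor1/\zeta\rfloor\quad(\lambda=\gamma^{\zeta+o(1)}).
\]
Only the first is predicted by a Gaussian background. For $\zeta>1/2$, the right fold-change cut-off is $wB$, the edge bound times the largest response.
\end{remark}

We now turn to ITEB. We give it a known common variance $\sigma^2$, so that any failure comes from the network. With its offset set to zero, as in the analysis in \cite{GCW}, it runs as follows. Start with all genes retained. Let $\hat s^2$ be the larger of $\sigma^2$ and the mean of $x_i^2$ over the retained genes. Compute $p_i=2\tilde\Phi(|x_i|/\hat s)$ for all $N$ genes, where $\tilde\Phi$ is the normal tail. Reject and remove the genes that BH selects at level $\alpha_1$ and that have $p_i\le\alpha_2$. Repeat until nothing changes.

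\begin{theorem}[Threshold for the Gaussian null]\label{thm:iteb}
Fix $\rho,\beta,\alpha_1\in(0,1)$ and $\alpha_2\in(0,0.3)$. Let the network be linear, with independent entries equal to $\pm\rho/\sqrt d$ with probability $d/(2N)$ each and to zero otherwise, where $d\le N$ and $d\to\infty$. Let there be $k=\lfloor N^{1-\beta}\rfloor$ targets, all with $|b_i|=1$. Put $\tau_0^2=\rho^2\gamma/(1-\rho^2)$, and suppose that
\[
s/\tau_0\to0,\qquad \sigma/\tau_0\to\kappa\in[0,\infty),\qquad \frac{\log^2(1/\gamma)}{\gamma d}\to\Lambda\in[0,\infty].
\]
Then the false discovery proportion of ITEB converges in probability, and its FDR converges, to
\[
\min\Big\{1,\ \alpha_1\exp\Big(\frac{(1-\rho^2)^2}{6(1+\kappa^2)^2}\,\Lambda\Big)\Big\}.
\]
\end{theorem}

\begin{remark}
The proof shows that $\max_i|x_i-b_i|\to0$ in this model. Targets and non-targets are perfectly separated, and the failure is one of calibration alone. For $\gamma=1\%$, the critical scale $\log^2(1/\gamma)/\gamma$ for the degree is about $2100$. In the same model, Theorem \ref{thm:fdr} gives PB an FDR of at most $\alpha+o(1)$ for every $\Lambda$.
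\end{remark}

\section{Extension to a known network law}\label{sec:ext}

Suppose now that the law of $S(y)$ is known and that $\mu$ is observed without error. Give the $b_i$ independent priors, independent of $(W,\xi)$. The posterior involves a sum over all networks and all target sets, but it reduces to a determinant. Define
\[
T_i(y)=P(b_i+S(y)\le y_i),\qquad T^1_i(y)=P(b_i+S(y)\le y_i,\ b_i\ne0).
\]
Let $K(y)=(T^1)'(y)\,T'(y)^{-1}$, where primes denote Jacobian matrices, and set $K=0$ if $T'$ is singular. Write $[\cdot]_0^1$ for clipping to $[0,1]$.

\begin{theorem}[Determinantal posterior]\label{thm:dpp}
Under Assumptions \ref{ass:rows} and \ref{ass:unique}, with no rows set to zero,
\[
E\Big[\max_{I\subseteq\{1,\dots,N\}}\big|P(I\subseteq A_1\mid\mu)-[\det K_{II}(\mu)]_0^1\big|;\ \mu\text{ exists}\Big]\le\epsilon .
\]
\end{theorem}

Up to this error, the targets have the inclusion probabilities of a determinantal point process, and $1-K_{ii}(\mu)$ is the local false discovery rate of gene $i$.

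\section{Discussion}

The idea in \cite{GCW} of testing against an estimated background survives network propagation. The variance alone describes that background only in dense networks; in sparse ones we also need the largest effect of one edge. The dependence on $w$ cannot be removed, since for $\zeta>1/2$ the boundary $wB$ approaches the largest response as $w\to1$.

Our guarantees average over the network. They do not cover every fixed network, edges with a preferred sign, or several coexisting steady states. The boundary is a worst case over networks with given $\tau$ and $J$, and we have not determined it when measurement error is comparable to the background. PB is conservative in finite samples, and we have not evaluated it on simulated or experimental data.

\appendix
\section{Proof of Theorems \ref{thm:fdr}, \ref{thm:power}, \ref{thm:lower}, \ref{thm:iteb} and \ref{thm:dpp}}

We use three lemmas, all under Assumptions \ref{ass:rows} and \ref{ass:unique}. Their proofs are in Appendix \ref{app:lem}. Write $e_i=\mu_i-b_i$. Probabilities and moments of $S(\mu)$ are those of $S(y)$, evaluated at $y=\mu$. Call a gene \emph{wired} if its row is not set to zero. All null genes are wired.

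\begin{lemma}\label{lem:rep}
On an enlarged probability space there are independent uniform variables $P_1,\dots,P_N$, with $(W,\xi,P)$ independent of $(z,\hat\sigma)$, such that the event
\[
M_0=\{\mu\text{ exists, and }P_i=\tilde G(|e_i|\mid\mu)\text{ for every wired gene }i\}
\]
has probability at least $1-\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:tail}
If $\tau(y)\le\tau$ and $J(y)\le J$, then $\tilde G(c(q;\tau,J)\mid y)\le q$. Also,
\[
ES(y)^4\le3\tau(y)^4+\sum_jEa_j^4\,\varphi_j(y_j)^4\le\tau(y)^2\{3\tau(y)^2+J(y)^2\}.
\]
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $I$ be a fixed set of $n$ wired genes. There is $D=O_P(n^{-1/3})$ such that on $M_0$:

(1) $|n^{-1}\sum_Ie_i^2-\tau(\mu)^2|\le6D\{\tau(\mu)^2ES(\mu)^4\}^{1/3}$;

(2) $|n^{-1}\sum_Ig(|e_i|)-Eg(|S(\mu)|)|\le D\{Eg(|S(\mu)|)\}^{2/3}$ for all nondecreasing $g:[0,\infty)\to[0,1]$.
\end{lemma}

We also use a standard fact. If $\hat F$ is the empirical distribution function of independent uniforms, then $\hat F(p)/p$ is a martingale as $p$ decreases. Hence
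\begin{equation}\label{eq:daniels}
P\big(\sup_p\hat F(p)/p\ge u\big)\le1/u .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:fdr}}
\begin{proof}
Let $n=|A_0|\ge(1-\gamma_0)N$, let $\hat F$ be the empirical distribution function of $\{P_i:i\in A_0\}$, and put $\Delta=\Delta_1\sqrt{N/n}$. Define
\[
M_1=\{\hat J\ge J(\mu)\},\quad M_2=\Big\{\frac1N\sum_i\sigma_i^2z_i^2\le\Delta_2^2\Big\},\quad M_3=\{\hat F(p)\ge p-\Delta\sqrt p\ \text{ for all }p\in[0,1]\}.
\]
Each of $M_0\cap M_1^c$, $M_2^c$ and $M_3^c$ has probability at most $\delta$:
\begin{itemize}
\item For $M_1$, use the $t$ interval at the index maximizing $|\mu_i|$. This index is independent of $(z,\hat\sigma)$.
\item For $M_2$, let $j$ maximize $\sigma_j$. Then $N^{-1}\sum_i\sigma_j^2z_i^2/\hat\sigma_j^2$ has the law $F_{N,m}$.
\item If $M_3$ fails, then $\hat F(p_l)\le p_l-\Delta\sqrt{p_l}$ for some $l\in\{0,\dots,n-1\}$, where $p_l\le1$ is the largest root of $p-\Delta\sqrt p=l/n$. By the binomial Chernoff bound, each such event has probability at most $e^{-n\Delta^2/2}=\delta/N$.
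\end{itemize}
Work on $M=\bigcap_{j=0}^3M_j$, and write $\tau_\mu=\tau(\mu)$. We first show that $\hat\tau\ge\tau_\mu$. Put $C=C_{\tau_\mu}$ and
\[
u^2=E\min(S(\mu)^2,C^2)=\int_0^C\tilde G(t\mid\mu)\,2t\,dt .
\]
By $M_0$, $M_3$ and the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{A_0}\min(\mu_i^2,C^2)=\int_0^C\hat F(\tilde G(t\mid\mu))\,2t\,dt\ge u^2-\Delta Cu .
\]
So $u$ is at most $\Delta C$ plus the square root of the left side. Since $(y-C^2)_+\le y^2/(4C^2)$, Lemma \ref{lem:tail} and $M_1$ give $\tau_\mu^2-u^2\le\gamma_0\tau_\mu^2$. Therefore
\[
(1-\gamma_0)\tau_\mu\le\sqrt{n/N}\,u\le\Big(\frac1N\sum_i\min(\mu_i^2,C^2)\Big)^{1/2}+\Delta_1C .
\]
Clipping is $1$-Lipschitz, so on $M_2$ replacing $\mu$ by $x$ costs at most $\Delta_2$. Thus $t=\tau_\mu$ satisfies \eqref{eq:tauhat}, and $\hat\tau\ge\tau_\mu$.

Let $P_i'$ be the two-sided $t_m$ p-value of $\sigma_iz_i/\hat\sigma_i$. The variables $V_i=1-(1-\min(P_i,P_i'))^2$ are independent uniforms. By Lemma \ref{lem:tail}, on $M$ a null gene in $\cR_r$ has $\min(P_i,P_i')\le q_r$, and hence $V_i\le\alpha'r/N$. The selected set has at least $r$ elements. So on $M$ the false discovery proportion is at most $\min(1,\alpha'Y)$, where
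\[
Y=\sup_p\frac{\#\{i\in A_0:V_i\le p\}}{Np}.
\]
As in the FDR-linking argument of Su \cite{Su}, \eqref{eq:daniels} gives
\[
E\min(1,\alpha'Y)\le\int_0^1\min(1,\alpha'/u)\,du=\alpha/2 .
\]
Adding $P(M^c)\le3\delta+\epsilon$ proves the theorem.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}
\begin{proof}
Fix $\eta'\in(0,1)$ and let $r=\lceil\eta'k\rceil$, so that $q_r\asymp\gamma$ and $t_m(q_r)=O(\gamma^{-1/m})$. Both $\max_i|z_i|$ and $\max_i\hat\sigma_i/\sigma_i$ are $O_P(\sqrt{\log N})$. Hence
\[
\Delta_2+\max_i\{|\sigma_iz_i|+t_m(q_r)\hat\sigma_i\}=o_P(\tau),\qquad \hat J\le(1+o_P(1))J .
\]
Since $N\lambda\to\infty$, Lemmas \ref{lem:tail} and \ref{lem:mom}(1) give $N^{-1}\sum_{A_0}\mu_i^2\le(1+o_P(1))\tau^2$. Each target contributes at most $C_t^2$ to the sum in \eqref{eq:tauhat}. The right side of \eqref{eq:tauhat} is therefore at most $(1+o_P(1))\tau+(\sqrt\gamma+\Delta_1)C_t$, uniformly in $t$. As $\Delta_1=o(\sqrt\gamma)$,
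\begin{equation}\label{eq:tauup}
\hat\tau\le(1+o_P(1))\big(\tau+J\sqrt{\gamma\log N}\big).
\end{equation}
We claim that $c(q_r;\hat\tau,\hat J)\le(1+o_P(1))t^*$.

In case (i), \eqref{eq:tauup} gives $\hat\tau\le(1+o_P(1))\tau$. The function $h$ is the Legendre transform of $\cosh-1$, so $t^*=c_0(2\gamma;\tau,J)$. Now $c_0$ is homogeneous of degree one in $(\tau,J)$, and multiplying $\log(2/q)$ by $u\ge1$ multiplies $c_0$ by at most $u$. The claim follows from $\log(2/q_r)\sim L$.

In case (ii), $\hat\tau\le\tau\log N$ with probability tending to one. Take $j=\lfloor1/\zeta\rfloor$ and $J'=\hat\tau(2/q_r)^{1/(2j+2)}$. Then $(J'/J)^2\le\gamma^{\zeta-1/(j+1)+o(1)}$, which is polynomially small. The choice $\theta=1/J'$ gives
\[
c_0(q_r/2;\hat\tau,J')\le J'\{\log(4/q_r)+1\}=o_P(J),
\]
and the claim follows.

In both cases $\tau=o(t^*)$; in case (i) this follows from $h(y)\le y^2/2$, which gives $t^*\ge\tau\sqrt{2L}$. On $M_0$, Chebyshev's inequality shows that a wired target with $|e_i|>\eta t^*/2$ has $P_i\le4\tau(\mu)^2/(\eta t^*)^2=o_P(1)$. There are $o_P(k)$ such targets. The same holds for targets with zero rows, since there $e_i=\xi_i$ and $s\le\tau(\mu)$.

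Thus all but $o_P(k)$ of the targets with $|b_i|\ge(1+\eta)t^*$ lie in $\cR_r$. The sets $\cR_r$ increase with $r$, so either all of $\cR_r$ is rejected or $|\cR_r|<r$. At most $\eta'k+o_P(k)$ of these targets are missed, and $\eta'$ was arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $u^*=t^*/J$. In case (i), choose an integer $k_1$ with $\lambda+L\ll k_1\ll k$. In case (ii), let $k_1=u^*$. For $j\le k_1$, let the $a_j$ be independent, equal to $\pm w$ with probability $\lambda/(2k_1)$ each and to zero otherwise. Let $a_j=0$ for $j>k_1$. Write $X=\sum_ja_j/w$ and $I=[(1-\eta)u^*,u^*]$. We first show that
\begin{equation}\label{eq:mass}
P(X\in I)/\gamma\to\infty .
\end{equation}
In case (ii), $P(X=k_1)=(\lambda/2k_1)^{k_1}\gg\gamma$, because either $\zeta k_1<1$, or $k_1=1$ and $\lambda\gg\gamma$.

In case (i), $\sqrt{2\lambda L}\le u^*\le L+\lambda$. Also $u^*\to\infty$, because $L\le u^*\operatorname{arsinh}(u^*/\lambda)$ and $\lambda\ge N^{-o(1)}$. Let $u=(1-\eta/2)u^*$ and $\theta=\operatorname{arsinh}(u/\lambda)$. Since $\lambda\cosh\theta\le\lambda+u=o(k_1)$, we have $\log Ee^{\theta X}\sim\lambda(\cosh\theta-1)$. Under the law tilted by $e^{\theta X}$, the mean of $X$ is $(1+o(1))u$ and its variance is at most $\lambda+u=o(u^2)$. The tilted law therefore concentrates on $|X-u|\le\eta u/8$, which lies in $I$. Using $\theta u\le2\lambda h(u/\lambda)$, and then the convexity of $h$,
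\begin{align*}
P(X\in I)&\ge\tfrac12e^{-(1+\eta/8)\theta u}Ee^{\theta X}\\
&\ge\tfrac12\exp\{-(1+\eta/4+o(1))\lambda h(u/\lambda)\}\ge\tfrac12\gamma^{1-\eta/4}
\end{align*}
for large $N$. This proves \eqref{eq:mass}.

Give genes $1,\dots,k_1$ the effect $B$. Choose a uniformly random set $A'$ of $k-k_1$ other genes, and draw their effects independently from the law of $JX$ given $X\in I$. Set the rows of all targets to zero. The family consists of all the models that can arise in this way. Take a common $\sigma_i=\sigma>0$ satisfying Assumption \ref{ass:asym}.

Here $W^2=0$, so $\mu=(\mathrm{Id}+W)(b+\xi)$. For each $N$ we can take $s$ so small that, uniformly over the family, $\mu$ is within $o_P(\tau)$ in supremum norm of its value at $s=0$, and the law of the data is within $1/N$ in total variation of its law at $s=0$. We may therefore compute with $s=0$.

Then the targets have $\mu_i=b_i$, and the null responses are independent copies of $JX$. We have $\sum_jv_j=\tau^2/B^2\to0$, $\tau(\mu)=\tau$ and $N_1=0$, so $\epsilon=0$. In case (ii), all null responses are bounded by $t^*\le B$. In case (i), with probability tending to one they are bounded by $c_0(N^{-2};\tau,J)=O(t^*)=o(B)$. So the three assumptions hold.

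Let $\mathcal D=\{i>k_1:\mu_i/J\in I\}$. By \eqref{eq:mass}, $|\mathcal D|/k\to\infty$ in probability. The likelihood of $\mu$ is the same for every $A'\subseteq\mathcal D$ of size $k-k_1$, and is zero for other $A'$. Hence, given $\mu$ and the data, $A'$ is a uniform subset of $\mathcal D$. For every fixed $C>1$, a procedure making $R$ rejections finds on average at most
\[
k_1+kE\min(1,R/|\mathcal D|)\le k\{P(R>Ck)+o(1)\}
\]
targets. When $R>Ck$, its false discovery proportion is at least $1-1/C$. So $P(R>Ck)\le(\alpha+o(1))/(1-1/C)$. Let $C\to\infty$, and choose a member of the family that does no better than the average.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:iteb}}
\begin{proof}
Here $\epsilon\to0$. All statements below hold with probability tending to one, and orders of magnitude are in probability. Put
\[
\nu=\gamma d,\qquad \tau_\mu=\tau(\mu),\qquad \varsigma^2=\tau_\mu^2+\sigma^2,\qquad \Theta=(1-\rho^2)^2/(1+\kappa^2)^2 .
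\]
By passing to subsequences, we may assume that $\nu\to\nu_0\in[0,\infty]$.

\textbf{The size of the response.} We have $\tau_\mu^2=s^2+\rho^2\|\mu\|_2^2/N$ and $ES(\mu)^4\le(3+N/d)\tau_\mu^4$. By Lemma \ref{lem:mom}(1),
\begin{equation}\label{eq:second}
|I|^{-1}\sum_Ie_i^2=\tau_\mu^2\{1+O(d^{-1/3})\}\qquad\text{for }I=A_0\text{ and }I=\{1,\dots,N\}.
\end{equation}
Subtracting gives $\sum_{A_1}e_i^2=o(N\tau_\mu^2)$. Hence $\|\mu\|_2^2\sim k+N\tau_\mu^2$, and so $\tau_\mu\sim\tau_0$.

Let $\bar w=\max(\rho/\sqrt d,1/L)$ and $\bar J=\bar w(1+\|e\|_\infty)\ge J(\mu)$. Since $\min_iP_i>N^{-2}$, Lemma \ref{lem:tail} and the choice $\theta=\bar J^{-1}\log(\bar J^2/\tau_\mu^2)$ give
\[
\|e\|_\infty\le c_0(N^{-2};\tau_\mu,\bar J)\le\bar J\,\frac{\log(2N^2)+1}{\log(\bar J^2/\tau_\mu^2)}=O(\bar w)(1+\|e\|_\infty).
\]
Thus $\|e\|_\infty\to0$. It follows that $\max_i|x_i-b_i|\to0$ and $\|\mu\|_4^4\sim k$.

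\textbf{Counting null genes.} Let $V(t)=\#\{i\in A_0:|x_i|\ge t\}$ and $\tilde H(t)=P(|S(\mu)+\sigma Z|\ge t)$, where $Z$ is an independent standard normal. We claim that
\begin{equation}\label{eq:count}
V(t)\sim N\tilde H(t)\quad\text{uniformly over }t\text{ with }N\tilde H(t)\ge\sqrt k .
\end{equation}
Lemma \ref{lem:mom}(2), with $g(y)=P(|y+\sigma Z|\ge t)$, gives this for the conditional mean of $V(t)$ given $\mu$. The conditional variance is at most that mean. Apply Chebyshev's inequality at the points where $N\tilde H(t)=(1+\eta)^j\sqrt k$, $j\ge0$. The probability of a relative deviation above $\eta$ at any of them is $O(\eta^{-3}k^{-1/2})$. Monotonicity in $t$ then gives \eqref{eq:count}.

\textbf{The iteration.} Let $\cR(\hat s)$ be the set rejected at scale $\hat s$; it grows as $\hat s$ decreases. Since $\alpha_2<2\tilde\Phi(1)$, every removed gene has $x_i^2>\hat s^2$. So the scales $\hat s_0,\hat s_1,\dots$ are nonincreasing. We have $\hat s_0\le C_0\sqrt\gamma$ for a constant $C_0$, and so all targets are rejected from the first step on. The final false discovery proportion is therefore $1-k/R$, where $R\ge|\cR(\hat s_1)|\ge|\cR(\hat s_0)|$.

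\textbf{The case $\nu_0<\infty$.} Here $\Lambda=\infty$. Fix $j\ge1$ and let $t_j=j\rho/(2\sqrt d)$. Consider the event that a fresh row has exactly $j$ edges from targets, that all of them contribute positively, and that the remaining terms have a nonnegative sum. It shows that
\[
\tilde H(t_j)\ge\pi_j:=\tfrac13e^{-\nu_0}(\nu/2)^j/j!\,.
\]
By \eqref{eq:count}, at least $N\pi_j/2\gg k$ genes have $|x_i|\ge t_j$. Their first-step p-values are at most $\exp\{-j^2\rho^2/(8C_0^2\nu)\}$. This is below $\min(\alpha_2,\alpha_1\pi_j/2)$ if we take $j=1$ when $\nu_0=0$, and $j$ a large constant otherwise. All these genes are then rejected, and $R/k\to\infty$.

\textbf{The case $\nu_0=\infty$: the null tail.} Given $\mu$, the variable $X=(S(\mu)+\sigma Z)/\varsigma$ has variance one. It is a Gaussian plus independent symmetric terms bounded by $O(\nu^{-1/2})$. Its fourth cumulant is
\[
k_4=\frac{\rho^4\|\mu\|_4^4}{\varsigma^4dN}\Big(1-\frac{3d}N\Big)=(\Theta+o(1))\Big(\frac1\nu-\frac3k\Big).
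\]
We use Cram\'er's tilting argument. For $0\le t\le C\nu^{1/4}$,
\[
\log Ee^{tX}=t^2/2+k_4t^4/24+O(t^6/\nu^2).
\]
Under the law tilted by $e^{tX}$, the variable $X-t$ has mean $O(t^3/\nu)=o(1)$ and variance $1+o(1)$. By the Berry--Esseen theorem, its distribution function is within $O(\nu^{-1/2})=o(1/(1+t))$ of the corresponding normal one. The tilted expectation of $e^{-t(X-t)}1\{X>t\}$ is therefore $(1+o(1))e^{t^2/2}\tilde\Phi(t)$. Thus $P(X>t)\sim\tilde\Phi(t)e^{k_4t^4/24}$, uniformly in this range.

Let $s_\pm=\varsigma(1\pm L^{-2})$ and $z(q)=\tilde\Phi^{-1}(q/2)$. With \eqref{eq:count}, we obtain at either scale $s_\pm$
\begin{equation}\label{eq:pcount}
\#\{i\in A_0:p_i\le q\}\sim Nq\exp\{\Theta z(q)^4/(24\nu)\},
\end{equation}
uniformly over $q\ge\alpha_1\gamma$ with $z(q)^4\le C\nu$, for any fixed $C$.

\textbf{The case $\nu_0=\infty$: the number of rejections.} Now $d\ge N^\beta$ eventually, so \eqref{eq:second} gives
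\begin{equation}\label{eq:xsecond}
|A_0|^{-1}\sum_{A_0}x_i^2=\varsigma^2\{1+O(N^{-\beta/3})\}.
\end{equation}
The genes retained after the first step are the null genes with the smallest $|x_i|$. Hence $\hat s_1\le s_+$ and $R\ge|\cR(s_+)|$.

If $\Lambda=\infty$, choose $q$ with $z(q)^4=C\nu$, where $\alpha_1e^{\Theta C/24}>2$. Then $q\to0$ and $q/\gamma\to\infty$. By \eqref{eq:pcount}, at least $Nq/\alpha_1$ p-values are at most $q$. They are all rejected, so $R/k\to\infty$.

If $\Lambda<\infty$, put $\pi=\alpha_1e^{\Theta\Lambda/6}$. For fixed $u\ge1$ and $r=\lceil uk\rceil$, we have $z(\alpha_1r/N)^2\sim2L$. The number of p-values below $\alpha_1r/N$ is then $(1+\pi u+o(1))k$. So $R\ge uk$ whenever $u(1-\pi)<1$. This settles the case $\pi\ge1$, and gives $R/k\ge(1-o(1))/(1-\pi)$ when $\pi<1$.

It remains to bound $R$ from above when $\pi<1$. At scale $s_-$, uniformly in $r\ge k$, at most $k+(\pi+o(1))r$ p-values are below $\alpha_1r/N$. Hence $|\cR(s_-)|\le(1+o(1))k/(1-\pi)$. We show by induction that $\hat s_j\ge s_-$ for all $j$. For $j=0$ this follows from \eqref{eq:xsecond}. If it holds for $j$, then at most $|\cR(s_-)|=O(k)$ genes have been removed. Taking $\theta=1/\varsigma$ in $c_0(N^{-2};\tau_\mu,J(\mu))$ shows that $\max_{A_0}|x_i|=O(\varsigma L)$. So, uniformly in $j$,
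\[
\hat s_{j+1}^2\ge\varsigma^2\{1-O(N^{-\beta/3})-O(\gamma L^2)\}\ge s_-^2 .
\]
Thus $R/k\to1/(1-\pi)$ and $1-k/R\to\pi$. Convergence of the FDR follows by boundedness.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:dpp}}
\begin{proof}
Use the notation of the proof of Lemma \ref{lem:rep}. Split the density of $b_i+\xi_i$ as $\psi_i=\psi_i^0+\psi_i^1$, according to whether $b_i=0$ or not. Fix $y$, and put
\[
X=\det D(y),\qquad \Omega=\prod_{i\in I}(\psi_i^1/\psi_i)(H_i(y))\in[0,1].
\]
The area formula gives $\pi:=P(I\subseteq A_1\mid\mu=y)=E[\Omega|X|]/E|X|$ for almost every $y$.

By independence of the rows, $EX=\det T'(y)$. Likewise, $E[\Omega X]$ is the determinant of $T'(y)$ with the rows in $I$ replaced by those of $(T^1)'(y)$. So if $EX\ne0$, then $E[\Omega X]=EX\cdot\det K_{II}(y)$. Let $\theta=|EX|/E|X|$. The inequalities
\[
0\le E[\Omega(|X|-X\operatorname{sign}EX)]\le E|X|-|EX|
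\]
become $\theta\det K_{II}\le\pi\le\theta\det K_{II}+1-\theta$. Hence $|\pi-[\det K_{II}]_0^1|\le1-\theta$ for every $I$, and this is trivial if $EX=0$. Integrating against the density $E|X|$ gives at most $1-\int|\det T'|$. This is at most $\epsilon$, because the proof of Lemma \ref{lem:rep} shows that $\int|\det T'|\ge\operatorname{Leb}(T(\mathbb R^N))\ge1-\epsilon$.
\end{proof}

\section{Proof of Lemmas \ref{lem:rep}, \ref{lem:tail} and \ref{lem:mom}}\label{app:lem}

\subsection*{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Average over the signs and apply \eqref{eq:NA}. The function $(\cosh\theta t-1)/t^2$ increases in $t>0$ and is at least $\theta^2/2$. Hence
\begin{equation}\label{eq:mgf}
Ee^{\theta S(y)}\le e^{\theta^2s^2/2}\prod_jE\cosh(\theta a_j\varphi_j(y_j))\le\exp\{\tau^2(\cosh\theta J-1)/J^2\}.
\end{equation}
This gives $\tilde G(c_0(q;\tau,J)\mid y)\le q$.

Next fix $j$, and clip each term $a_l\varphi_l(y_l)$ at $J'=\tau(2/q)^{1/(2j+2)}$. By the same argument, the clipped sum exceeds $c_0(q/2;\tau,J')$ in absolute value with probability at most $q/2$. The probabilities that the individual terms are clipped add up to at most $\tau^2/J'^2$. So by \eqref{eq:NA}, more than $j$ terms are clipped with probability at most $(\tau^2/J'^2)^{j+1}=q/2$. Otherwise clipping changes the sum by at most $jJ$. This proves the first claim.

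The second claim follows by expanding the fourth power and using $Ea_j^2a_l^2\le v_jv_l$ for $j\ne l$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:rep}}

For acyclic models this is the Rosenblatt transform \cite{Ros}. With feedback we use the Kac--Rice argument \cite{AW}, together with the familiar fact that expectation commutes with a determinant whose rows are independent. The Jacobian formula for a fixed cyclic network appears in \cite{MH}, and a product formula for finite state spaces in \cite{FGV}. The main work is to control the range of the transform when \eqref{eq:model} is not a contraction.

\begin{proof}
Let $\psi_i$ and $\Psi_i$ be the density and distribution function of $b_i+\xi_i$. We use only that these variables are independent and that $\psi_i$ is bounded, continuous and positive. The argument therefore also covers the random $b_i$ of section \ref{sec:ext}. Put
\[
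H_i(y)=y_i-\sum_jW_{ij}\varphi_j(y_j),\qquad T_i(y)=E\Psi_i(H_i(y)),
\]
and let $D(y)$ be the matrix with rows $\psi_i(H_i(y))\nabla H_i(y)$. These rows are independent and locally bounded. So $T$ is continuously differentiable, and $E\det D(y)=\det T'(y)$.

\textbf{Reduction to the range of $T$.} We use the area formula: for a $C^1$ map $F:\mathbb R^N\to\mathbb R^N$ and Borel $g\ge0$,
\[
\int g(y)|\det F'(y)|\,dy=\int\sum_{y:F(y)=u}g(y)\,du .
\]
Apply it to $H$ given $W$. Since $H(y)=b+\xi$ has at most one solution, $\mu$ has the sub-probability density $E|\det D(y)|\ge|\det T'(y)|$. Apply it next to $T$. For every Borel $\mathcal E\subseteq(0,1)^N$,
\[
P(T(\mu)\in\mathcal E)\ge\int_{T^{-1}(\mathcal E)}|\det T'|\ge\operatorname{Leb}(\mathcal E\cap T(\mathbb R^N)).
\]
By maximal coupling, there is a uniform vector $U$ with $P(T(\mu)=U)\ge\operatorname{Leb}(T(\mathbb R^N))$. It can be built from $(W,\xi)$ and independent randomization. Set $P_i=2\min(U_i,1-U_i)$. Since $S(y)$ is symmetric, $T(\mu)=U$ implies $M_0$. It remains to show that $\operatorname{Leb}(T(\mathbb R^N))\ge1-\epsilon$.

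\textbf{A fixed point problem.} Let $Q_i(u_i\mid y)$ be the $u_i$ quantile of $b_i+\xi_i+\sum_jW_{ij}\varphi_j(y_j)$. It is continuous in $y$, and $T(y)=u$ if and only if $y_i=Q_i(u_i\mid y)$ for all $i$. Only the coordinates in $\mathcal V=\{j:v_j>0\}$ enter the right side, so it suffices to solve for these. We may assume that $\mathcal V$ is not empty. Let $\mathcal V_1$ be its $N_1$ wired members.

Fix $\ell$ and $\omega$ as in \eqref{eq:eps}, a number $r>0$ with $r^2>(\ell+1)v_*/(1-\rho)$, and a small $\eta>0$. Choose $C$ so large that $P(|b_i+\xi_i|>C\eta)\le\eta/2$ for all $i$. Define
\[
\mathcal K=\Big\{y\in\mathbb R^{\mathcal V}:\|y\|_\infty\le1,\ \sum_jv_jy_j^2\le r^2\Big\},\qquad F_i(y)=Q_i(u_i\mid Cy)/C,
\]
and put $p_i=2\min(u_i,1-u_i)$. For $y\in\mathcal K$, the variable $X_y=C^{-1}\sum_ja_j\varphi_j(Cy_j)$ is symmetric, has variance at most $r^2$, and has terms bounded by $\omega$. For $i\in\mathcal V_1$ and $t\ge0$,
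\begin{equation}\label{eq:env}
|F_i(y)|>t\quad\Longrightarrow\quad p_i\le g_y(t):=P(|X_y|+\eta>t)+\eta .
\end{equation}
The argument for \eqref{eq:mgf}, with $e^{\theta\omega}=\omega t/r^2$, gives $P(|X_y|>t)\le2\{er^2/(\omega t)\}^{t/\omega}$; this bound is trivial if $\omega t\le r^2$. Hence
\[
g_y(1)\le g^*:=2\Big(\frac{er^2}{\omega(1-\eta)}\Big)^{(1-\eta)/\omega}+\eta .
\]

\textbf{Good values of $u$.} Call $u$ good if
\begin{itemize}
\item[(a)] $p_i>g^*$ for $i\in\mathcal V_1$, and $p_i>\eta$ for $i\in\mathcal V\setminus\mathcal V_1$;
\item[(b)] $\sum_{\mathcal V_1}v_i1\{p_i\le p\}\le\rho p+(\ell+1)v_*$ for all $p\ge0$.
\end{itemize}
For uniform $u$, (a) fails with probability at most $N_1g^*+N\eta$. If (b) fails, it fails at some $p=p_i$, and then
\[
Y:=\sum_{j\in\mathcal V_1\setminus\{i\}}v_j1\{p_j\le p\}>\rho p+\ell v_* .
\]
Condition on $p_i=p$ and take $\theta=\log(1/\rho)$. Then
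\[
Ee^{\theta Y/v_*}\le\exp(p\rho^2\theta e^\theta/v_*)=\exp(\theta\rho p/v_*).
\]
By Markov's inequality and a union bound, (b) fails with probability at most $N_1\rho^\ell$.

Let $u$ be good and $y\in\mathcal K$. By (a) and \eqref{eq:env}, $|F_i(y)|\le1$ on $\mathcal V_1$. By (a) and the choice of $C$, $|F_i(y)|\le\eta$ on $\mathcal V\setminus\mathcal V_1$. By (b) and \eqref{eq:env},
\begin{align*}
\sum_iv_iF_i(y)^2&\le\eta^2+\int_0^1\{\rho g_y(t)+(\ell+1)v_*\}\,2t\,dt\\
&\le\eta^2+\rho\{(r+\eta)^2+\eta\}+(\ell+1)v_*\le r^2
\end{align*}
once $\eta$ is small. So $F$ maps the compact convex set $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, and $u\in T(\mathbb R^N)$. Letting $\eta\to0$, and then $r^2\downarrow(\ell+1)v_*/(1-\rho)$, gives \eqref{eq:eps}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:mom}}
\begin{proof}
Let $\hat F$ be the empirical distribution function of $\{P_i:i\in I\}$, and put $D=\sup_p|\hat F(p)-p|/p^{2/3}$. The bound $D=O_P(n^{-1/3})$ is classical \cite{Mason}, and has a short proof. By Doob's inequality for $\hat F(p)/p$, the supremum over $[2^{-j-1},2^{-j}]$ has mean at most $2\cdot2^{-j/3}(2^{j+1}/n)^{1/2}$. These means add up to $O(n^{-1/3})$ over $2^j\le n$. For $p\le1/n$, use \eqref{eq:daniels}.

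On $M_0$, the left side of (1) is at most $D\int_0^\infty P(S(\mu)^2>t)^{2/3}dt$. Bound the probability by $\tau(\mu)^2/t$ for $t\le ES(\mu)^4/\tau(\mu)^2$, and by $ES(\mu)^4/t^2$ for larger $t$. Each of the two integrals equals $3\{\tau(\mu)^2ES(\mu)^4\}^{1/3}$, which proves (1). The left side of (2) is at most $D\int_0^1P(g(|S(\mu)|)>t)^{2/3}dt$, and Jensen's inequality proves (2).
\end{proof}

\end{document}
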